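# A short convergence proof for split feasibility problems with total quasi-asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof of the main theorem of Wang et al. [Fixed Point Theory Appl. 2012:151, 2012] under its original hypotheses. The theorem concerns a solvable split feasibility problem in Hilbert spaces for two uniformly Lipschitzian, total quasi-asymptotically nonexpansive mappings that are demi-closed at the origin, with summable error sequences and a gauge of at most quadratic growth. For suitable step sizes, a two-step iteration converges weakly to a solution, and it converges strongly if the first mapping is semi-compact. Our proof applies one inequality to both steps and obtains the required limits from one monotone sequence. An example in the plane shows that the uniform Lipschitz condition cannot be omitted.

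## 1 Introduction

In what follows, $H$, $H_1$ and $H_2$ are real Hilbert spaces and $F(G)$ is the set of fixed points of a mapping $G$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

The split feasibility problem goes back to Censor and Elfving [1], and its best-known solution method is the CQ algorithm of Byrne [2]. Censor and Segal [3] and Moudafi [4, 5] treated constraints given as fixed point sets. Given a bounded linear operator $A:H_1\to H_2$ and mappings $S:H_1\to H_1$ and $T:H_2\to H_2$, the problem is then to find a point of

$$\Gamma=\{x\in F(S): Ax\in F(T)\}. \tag{1.1}$$

When each step uses $S$ and $T$ themselves, Fejér monotonicity gives concise convergence proofs for demicontractive or quasi-nonexpansive mappings; see Cui and Wang [6] and Cegielski, Reich and Zalas [7]. Wang et al. [8] considered total quasi-asymptotically nonexpansive mappings. Their $n$th step uses the powers $S^n$ and $T^n$, and their hypotheses give Fejér monotonicity only up to error terms. Closely related results appear in [9–11], and Kılıçman and Mohammed [12, Section 2.8] follow the argument of [8] in treating a variant.

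Our aim is a simpler proof of [8, Theorem 3.1], which is stated in full as Theorem 3.1 below. Two observations do most of the work. First, both halves of the iteration have the form
$$z\mapsto z+\lambda B^*(G^n-I)Bz,$$
so one estimate covers them. Second, adding a constant to the squared distance from a solution makes every error term multiplicative, and a weight then removes the errors altogether. The individual tools are classical. Remark 3.4 gives their sources and compares the proofs.

## 2 Preliminaries

We use the terminology of [8]. The classes in the first definition derive from those of Goebel and Kirk [13] and Alber, Chidume and Zegeye [14].

**Definition 2.1** Let $G:H\to H$ satisfy $F(G)\neq\emptyset$.

(1) Let $\{\nu_n\}$ and $\{\mu_n\}$ be nonnegative sequences tending to $0$, and let $\zeta:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\zeta(0)=0$. We call $G$ *$(\{\nu_n\},\{\mu_n\},\zeta)$-total quasi-asymptotically nonexpansive* if

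$$\|G^ny-q\|^2\le\|y-q\|^2+\nu_n\zeta(\|y-q\|)+\mu_n \tag{2.1}$$

for all $y\in H$, $q\in F(G)$ and $n\ge1$.

(2) Let $1\le k_n\to1$. We call $G$ *$\{k_n\}$-quasi-asymptotically nonexpansive* if $\|G^ny-q\|^2\le k_n\|y-q\|^2$ for all such $y,q,n$. When $k_n\equiv1$, we call $G$ *quasi-nonexpansive*.

**Definition 2.2** A mapping $G:H\to H$ is

1. *uniformly $L$-Lipschitzian* if every power $G^n$, $n\ge1$, is $L$-Lipschitz;
2. *demi-closed at the origin* if $y_n\rightharpoonup y$ and $y_n-Gy_n\to0$ imply $Gy=y$;
3. *semi-compact* if every bounded sequence with $y_n-Gy_n\to0$ has a norm convergent subsequence.

**Remark 2.3** Suppose that $\zeta(t)\le\zeta(M)+M^*t^2$ for all $t\ge0$, where $M,M^*>0$. With $\varepsilon_n=\mu_n+(\zeta(M)+M^*)\nu_n$, inequality (2.1) gives

$$\|G^ny-q\|^2-\|y-q\|^2\le\varepsilon_n\bigl(1+\|y-q\|^2\bigr),\qquad y\in H,\ q\in F(G),\ n\ge1. \tag{2.2}$$

**Proposition 2.4** *Let $G:H\to H$ satisfy (2.2), let $B:H_1\to H$ be bounded and linear, and let $p\in H_1$ satisfy $Bp\in F(G)$. Suppose that $0\le\lambda\le a$ and $\lambda\|B\|^2\le1$, and put $V(z)=a+\|z-p\|^2$. Then, for $z\in H_1$, $n\ge1$ and $r=G^nBz-Bz$,*

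$$V(z+\lambda B^*r)\le(1+\varepsilon_n)V(z)-\lambda\bigl(1-\lambda\|B\|^2\bigr)\|r\|^2 .$$

*Proof* Put $d=B(z-p)$. Expanding the square,

$$
\begin{aligned}
V(z+\lambda B^*r)-V(z)&=2\lambda\langle d,r\rangle+\lambda^2\|B^*r\|^2\\
&\le\lambda\bigl(\|d+r\|^2-\|d\|^2\bigr)-\lambda\bigl(1-\lambda\|B\|^2\bigr)\|r\|^2 .
\end{aligned}
$$

Since $d+r=G^nBz-Bp$, inequality (2.2) bounds the first term of the last line by $\varepsilon_n(\lambda+\lambda\|d\|^2)\le\varepsilon_nV(z)$. $\square$

## 3 Split feasibility problem

The hypotheses are those of [8]. The operator $A:H_1\to H_2$ is bounded and linear. The mappings $S:H_1\to H_1$ and $T:H_2\to H_2$ are uniformly $L$-Lipschitzian and $(\{\nu_n\},\{\mu_n\},\zeta)$-total quasi-asymptotically nonexpansive. Moreover:

(i) $S$ and $T$ are demi-closed at the origin;

(ii) $\sum_{n\ge1}(\mu_n+\nu_n)<\infty$;

(iii) $\zeta(t)\le\zeta(M)+M^*t^2$ for some $M,M^*>0$ and all $t\ge0$.

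**Theorem 3.1** (Wang et al. [8]) *Under these hypotheses, suppose that $\Gamma\ne\emptyset$. Starting from any $x_1\in H_1$, define*

$$u_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n,\qquad n\ge1, \tag{3.1}$$

*where $\alpha_n\in[0,1]$ and $\gamma>0$ satisfy*

(iv) $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$ *and* $\gamma\|A\|^2<1$.

*Then the following hold.*

(I) *The sequences $\{x_n\}$ and $\{u_n\}$ converge weakly to one point $x^*\in\Gamma$.*

(II) *If $S$ is also semi-compact, both sequences converge to $x^*$ in norm.*

*Proof of conclusion (I)* Put $t_n=T^nAx_n-Ax_n$ and $s_n=S^nu_n-u_n$, so that

$$u_n=x_n+\gamma A^*t_n,\qquad x_{n+1}=u_n+\alpha_ns_n. \tag{3.2}$$

**(1) A monotone sequence.** Fix $p\in\Gamma$, let $V(z)=1+\gamma+\|z-p\|^2$, and take $\varepsilon_n$ from Remark 2.3. By (iv), there is $c>0$ such that $c\le\gamma(1-\gamma\|A\|^2)$ and, for all large $n$, $c\le\alpha_n(1-\alpha_n)$. For such $n$, apply Proposition 2.4 with $(G,B,\lambda)=(S,I,\alpha_n)$ and then with $(T,A,\gamma)$:

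$$V(x_{n+1})\le(1+\varepsilon_n)V(u_n)-c\|s_n\|^2\le(1+\varepsilon_n)^2V(x_n)-c\|t_n\|^2-c\|s_n\|^2 .$$

By (ii), $\sum\varepsilon_n<\infty$, so the products $w_n=\prod_{k\ge n}(1+\varepsilon_k)^2$ are finite and tend to $1$. Multiplying by $w_{n+1}\ge1$ gives

$$c\bigl(\|s_n\|^2+\|t_n\|^2\bigr)\le w_nV(x_n)-w_{n+1}V(x_{n+1}). \tag{3.3}$$

The positive sequence $\{w_nV(x_n)\}$ is thus eventually nonincreasing, and it converges. Hence $s_n\to0$, $t_n\to0$, and $\lim_n\|x_n-p\|$ exists for every $p\in\Gamma$. In particular, $\{x_n\}$ is bounded.

**(2) Removing the powers.** Write $a_n\sim b_n$ when $a_n-b_n\to0$. By (3.2) and step (1),
$$x_n\sim u_n\sim x_{n+1}\sim u_{n+1}.$$
Let $(G,y_n)$ be either $(S,u_n)$ or $(T,Ax_n)$. In both cases $y_n\sim y_{n+1}$ and $y_n\sim G^ny_n$. Since all powers of $G$ are $L$-Lipschitz,

$$y_n\sim y_{n+1}\sim G^{n+1}y_{n+1}\sim G^{n+1}y_n=G(G^ny_n)\sim Gy_n. \tag{3.4}$$

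**(3) The weak limit.** If $x_{n_i}\rightharpoonup q$, then $u_{n_i}\rightharpoonup q$ and $Ax_{n_i}\rightharpoonup Aq$. So $q\in\Gamma$ by (3.4) and (i). If $q$ and $q'$ are two such subsequential limits, step (1) shows that

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Passing to the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{x_n\}$ therefore has exactly one weak subsequential limit $x^*$, which lies in $\Gamma$. Hence $x_n\rightharpoonup x^*$, and $u_n\rightharpoonup x^*$ because $u_n\sim x_n$. $\square$

*Proof of conclusion (II)* By (3.4) and semi-compactness, a subsequence of the bounded sequence $\{u_n\}$ converges in norm, necessarily to $x^*$. Since $x_n\sim u_n$, the convergent sequence $\{\|x_n-x^*\|\}$ has a subsequence tending to $0$. Thus $x_n\to x^*$ and $u_n\to x^*$. $\square$

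The narrower classes of Definition 2.1 are special cases.

**Theorem 3.2** *Let $A$ be bounded and linear. Let $S$ and $T$ be uniformly $L$-Lipschitzian, demi-closed at the origin, and $\{k_n\}$-quasi-asymptotically nonexpansive with $\sum(k_n-1)<\infty$; the quasi-nonexpansive case $k_n\equiv1$ is allowed. If $\Gamma\neq\emptyset$ and (iv) holds, then (I) and (II) hold for the iteration (3.1).*

*Proof* Apply Theorem 3.1 with $\nu_n=k_n-1$, $\mu_n=0$, $\zeta(t)=t^2$ and $M=M^*=1$. $\square$

Theorems 3.2 and 3.3 of [8] state these special cases without the uniform Lipschitz condition, which is inferred there from the other hypotheses. The next example shows that both statements fail in that form. It does not affect Theorem 3.1, where the condition is assumed.

**Example 3.3** Take $H_1=H_2=\mathbb C$, viewed as $\mathbb R^2$, with $A=T=I$, $\gamma=\alpha_n=\frac12$ and $x_1=1$. Set

$$\rho_1=1,\qquad\rho_{n+1}=\rho_n\cos\frac{\pi}{2^{n+1}},\qquad\theta_n=\frac{2\pi\lfloor n/2\rfloor+2^{-n}\pi}{n}.$$

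By Viète's product, $\rho_n$ decreases strictly to $2/\pi$. Also $0<\theta_n<2\pi$ and $\theta_n\to\pi$. Define $\theta(\rho_n)=\theta_n$, interpolate linearly between consecutive $\rho_n$, and put $\theta=\pi$ on $[0,2/\pi]$ and $\theta=\theta_1$ on $[1,\infty)$. Then $\theta:[0,\infty)\to(0,2\pi)$ is continuous.

The mapping $Sz=e^{i\theta(|z|)}z$ is continuous, preserves $|z|$, and fixes only $0$. It is therefore quasi-nonexpansive and, as the space is finite-dimensional, demi-closed at the origin and semi-compact. We have $\Gamma=\{0\}$ and $u_n=x_n$. If $|x_n|=\rho_n$, then $S^nx_n=e^{in\theta_n}x_n=e^{i\pi/2^n}x_n$, so

$$|x_{n+1}|=\tfrac12\bigl|1+e^{i\pi/2^n}\bigr|\,\rho_n=\rho_{n+1}.$$

By induction, $|x_n|=\rho_n\to2/\pi$. Thus $\{x_n\}$ does not converge to a point of $\Gamma$.

**Remark 3.4** (1) *Sources.* The proof keeps the classical Fejér–Opial plan, as does [8]. Proposition 2.4 is a perturbed form of the standard estimates for relaxed and Landweber operators; see [4, 5, 7] and [6, Lemmas 2.4 and 2.5]. Weighting by products is the familiar device used by Robbins and Siegmund [15]. The passage from $G^n$ to $G$ in (3.4) is an idea of Schu [16], also used in [8]. Step (3) is the usual inner product form of Opial's argument [17].

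(2) *Comparison.* Our contribution to Theorem 3.1 is the removal of the following parts of the proof in [8], each of which recurs in [12].

- The two halves of the iteration are estimated separately in [8], through its Proposition 2.5 and formulas (3.3)–(3.12). Here one two-line computation serves for both.
- The resulting recursion in [8] has both additive and multiplicative errors. It calls for a quoted convergence lemma, followed by a second pass to control the residuals. Here there is no additive error, and (3.3) gives the convergence of the distances and of both residuals at once.
- The separate treatment of $\lim_n\|u_n-p\|$ is unnecessary. So are the calculations of $\|x_{n+1}-x_n\|$, $\|u_{n+1}-u_n\|$ and $\|u_n-Su_n\|$, whose limits are read off from (3.2) and (3.4).

The proof of Theorem 3.1 invokes no result from the references. Beyond inner product algebra and elementary facts about real sequences, it uses only the weak continuity of $A$ and the existence of weakly convergent subsequences of bounded sequences.
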